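# The Information Lost by a Compressive Sensing Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much information is destroyed when the output of a Gaussian channel is replaced by its $\ell_1$ reconstruction. The question comes from the Sparse Channel Coding scheme of Feizi, Médard and Effros, whose channel decoder sees only the output of a compressive sensing decoder. First, we consider an $m\times n$ Gaussian matrix. We show that the worst-case loss per channel use vanishes exactly when $n/m\to\infty$. The upper bound holds for all inputs and all signal-to-noise ratios, including those at which $\ell_1$ recovery fails. Then, we consider an arbitrary matrix of full row rank. For large $m$, the loss is below $0.41$ bit per channel use, and some matrices lose $0.26$ bit. Finally, we determine the capacity of Sparse Channel Coding with a Gaussian matrix and $n/m\to\infty$. At every signal-to-noise ratio, it is the smaller of the Shannon capacity and the rate of the sparsity patterns.

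## I. Introduction

A compressive sensing decoder is usually judged by the distance between its output and the original signal. When it is one module of a receiver, what matters is how much the next module can learn from that output. Reference [1] proposed such a receiver, in which an $\ell_1$ minimization is followed by a channel decoder. It analyzed the scheme at high signal-to-noise ratio (SNR), in the regime where the first module is accurate, and obtained a rate below capacity. We ask whether the first module itself forces a loss.

Earlier work studied either the accuracy of $\ell_1$ decoding or receivers that see the whole channel output. References [3] and [4] found thresholds for signal and support recovery. Reference [5] described the joint law of a signal coordinate and its Lasso estimate. References [6] and [7] showed that sparse codes achieve capacity with least squares and message passing decoders. Closest to our question, references [8] and [9] studied the law of the data given the model selected by the Lasso, and the Fisher information left after selection. We are not aware of an earlier bound, valid for every input, on the mutual information discarded by an $\ell_1$ decoder.

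First, in Section III, we bound this loss. For a wide Gaussian matrix, there are two cases. If the reconstruction has few non-zero coordinates, then it nearly determines the transmitted vector. If it has many, then it nearly determines the received vector. Little is lost in either case. For a general matrix, we use the fact, proved below, that restricting a Gaussian channel to a convex set of outputs cannot increase its mutual information.

Then, in Section IV, we return to channel coding. The second module simulates a channel output from the reconstruction and passes it to an ordinary decoder. This achieves every rate available to a receiver that sees the true output.

## II. Technical Background and Prior Work

This section fixes the model and states the results we use. Information is in nats, $\|\cdot\|$ is the Euclidean norm, $\gamma$ is a standard normal variable, and $\varphi$ is the standard Gaussian density on $\mathbb R^m$. We take $m\ge4$. The letter $c$ denotes positive constants.

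### A. Compressive Sensing Background

Let $A$ be an $m\times n$ matrix of rank $m$, with columns $a_j$. The channel is $Y=W+Z$, where $Z\sim\mathcal N(0,I_m)$ is independent of $W$. In [1], $W=AX$ with $X$ a $k$-sparse vector. The first module is the decoder of [2], run at the noise level:
$$\tilde X\in\arg\min\{\|x\|_1:\ \|Y-Ax\|^2\le m\}.\tag{1}$$
Define the fitted vector, the residual and the error by
$$V=A\tilde X,\qquad U=Y-V,\qquad D=W-V=U-Z .$$

The vector $V$ is unique. It minimizes the gauge of the polytope $B=\operatorname{conv}\{\pm a_j\}$ over a Euclidean ball, and $V=0$ exactly when $\|Y\|^2\le m$.

Every $v\ne0$ lies in the relative interior of the cone over a unique proper face $G$ of $B$. We use the following notation:

- $E_G=\operatorname{span}G$, $s=\dim E_G$ and $d=m-s$.
- The point of $\operatorname{aff}G$ closest to the origin is $b_Ge_G$, where $\|e_G\|=1$ and $b_G>0$.
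- $K_G$ is the normal cone of $B$ at $G$. It spans $E_G^\perp\oplus\mathbb Re_G$.

The optimality condition for (1) is
$$V=v\quad\Longleftrightarrow\quad Y-v\in K_G\ \text{ and }\ \|Y-v\|^2=m.\tag{2}$$
For non-zero $u\in K_G$, we have $\langle v,u\rangle>0$ and
$$\max_j|\langle a_j,u\rangle|=b_G\langle u,e_G\rangle>0.\tag{3}$$

We call $A$ *Gaussian* if its entries are independent standard normals. Almost surely, each face is then a simplex containing exactly $s$ signed columns, and $V$ determines $\tilde X$.

### B. Information Theory Background

A law on a Euclidean space is *$\lambda$-log-concave* if its density is $e^{-\lambda\|u\|^2/2}$ times a log-concave function. We use the following facts.

- A $\lambda$-log-concave law has covariance at most $I/\lambda$ [10].
- If $\mu$ is $1$-log-concave, any law $Q$ can be coupled with $\mu$ at mean square distance at most $2\,\mathrm{KL}(Q\|\mu)$ [11].
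- Let $\mathbb E\|X\|^2<\infty$ and $\Theta_t=tX+\sqrt t\,Z'$, with $Z'$ standard Gaussian and independent of $(X,S)$. Then [12]
$$\tfrac{d}{dt}I(X;\Theta_t\mid S)=\tfrac12\,\mathbb E\|X-\mathbb E[X\mid\Theta_t,S]\|^2.\tag{4}$$
- Symmetric convex sets are non-negatively correlated under a centered Gaussian measure [13].
- With probability at least $1-2e^{-t^2/2}$, the singular values of a Gaussian $m\times q$ matrix, $q\ge m$, lie within $\sqrt m+t$ of $\sqrt q$ [14].

## III. Compressive Sensing and Information Loss

**Definition 1.** The *loss* of the decoder (1) on an input $W$ is
$$\Delta(A,W)=\tfrac1m I(W;Y\mid\tilde X).$$
Thus $I(W;Y)=I(W;\tilde X)+m\Delta(A,W)$. The *worst-case loss* $\Delta(A)$ is the supremum over all laws of $W$. These laws may depend on $A$, and have no power or sparsity constraint.

By the chain rule, $m\Delta(A,W)\le I(W;Y\mid V)$, with equality when $V$ determines $\tilde X$.

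**Example 2.** Let $A$ be $m\times m$ and diagonal, with its first $\lfloor m/e\rfloor$ entries equal to $1$ and the others equal to $m$. Split vectors into the two corresponding blocks. Let $W_2=0$, and let $W_1$ be uniform on a capacity-achieving code whose codewords all have power exactly $e-1-\eta$, for a small $\eta>0$.

Here $U_j$ is $Y_j$ clipped to $[-\lambda/A_{jj},\lambda/A_{jj}]$ for some $\lambda$. With probability tending to one, $\|Y_1\|^2\le m-1$. On this event, either $V=0$ or $\|U_2\|\ge1$. In the latter case $\lambda\ge\sqrt m$, so $U_1=Y_1$. Hence, on this event, $\tilde X$ is a function of $(\|Y_1\|,Y_2)$, a pair which is independent of $W$. Since $H(W)=O(m)$, we get $I(W;\tilde X)=o(m)$. On the other hand, $I(W;Y)/m\to\frac1{2e}\ln(e-\eta)$. Letting $\eta\to0$ gives $\Delta(A)\ge\frac1{2e}-o(1)$, which is about $0.265$ bit.

Table I summarizes this section. Throughout, $L=3+\ln(n/m)$, and for Gaussian matrices we assume $2m\le n\le e^m$.

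**Table I. Loss per channel use for large $m$**

| Matrix | Input | Loss |
|---|---|---|
| Gaussian | any | $O\big(\sqrt{\ln L/L}+m^{-1/4}\big)$ |
| Gaussian | $\mathcal N(0,PI)$ | between $c/(L\ln^2L)$ and $O(\ln L/L)$ |
| any of rank $m$ | any | at most $0.402$ bit |
| Example 2 | worst case | at least $0.265$ bit |

### A. The Part Discarded by the Decoder

For a face $G$, put
$$u(\xi)=\xi+\sqrt{m-\|\xi\|^2}\;e_G,\qquad \Omega_G=\{\xi\in E_G^\perp:\ \|\xi\|^2<m,\ u(\xi)\in K_G\}.$$
For $v=0$, put $s=0$ and $u(\xi)=\xi$, and let $\Omega_G$ be the ball of radius $\sqrt m$. We call $u(\Omega_G)$ the *fiber* of $v$, and denote its diameter by $\rho$. Always $\rho\le2\sqrt m$.

Let $\nu_v$ be the law of $u(\xi)$ when $\xi$ has density proportional to $e^{-\|u(\xi)\|^2/2}$ on $\Omega_G$. For a law $\mu$, write $\mu^\theta$ for its tilt, proportional to $e^{\langle\theta,u\rangle}\mu(du)$.

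The first lemma is the analogue for (1) of the polyhedral description of the Lasso in [8].

**Lemma 3.** The map $(v,\xi)\mapsto v+u(\xi)$ is a volume-preserving parametrization of the channel outputs with face $G$. Given $W$ and $V$, the residual $U$ has law $\nu_V^D$.

*Proof.* The map is a bijection by (2) and (3). The projection of $v+u(\xi)$ on $E_G^\perp$ is $\xi$, and for fixed $\xi$ the map is a translation along $E_G$. Hence it preserves volume. Given $W$, the density of $(v,\xi)$ is therefore $\varphi(u(\xi)-(W-v))$. ∎

The degrees of freedom of the Lasso equal the expected rank of its active columns [15], and reference [16] bounded the fluctuations in this identity. We need a version for (1), which we prove by dilating the residual.

**Lemma 4.** Apply (1) to $Y=y_0+\sigma Z$, where $y_0$ is fixed and $\sigma\ge1$. Then
$$\mathbb E\exp\big(|d-\langle Z,U\rangle/\sigma|/\sqrt m\big)\le9.\tag{5}$$
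In particular, for every channel input there is a random variable $\zeta\ge0$ with
$$\|D\|^2\le2s+\zeta,\qquad \mathbb E\zeta=O(\sqrt m).\tag{6}$$

*Proof.* For $\alpha>0$, consider the map $v+u\mapsto v+\alpha u$. It is injective, because the decoder with radius $\alpha\sqrt m$ returns $v$ on the image. By Lemma 3, applied with both radii, it multiplies volume by $\alpha^d$. Hence,
$$\mathbb E\left[\alpha^d\,\frac{\varphi(Z+(\alpha-1)U/\sigma)}{\varphi(Z)}\right]\le1.\tag{7}$$
Take $\alpha=1\pm m^{-1/2}$. We have $\|U\|^2\le m$, and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. So the logarithm of the integrand is at least $\pm(d-\langle Z,U\rangle/\sigma)/\sqrt m-\frac32$. Adding the two inequalities gives (5).

For (6), condition on $W$, take $\sigma=1$, and write
$$\|U-Z\|^2\le2s+(\|Z\|^2-m)+2(d-\langle Z,U\rangle).\qquad∎$$

### B. A Gaussian Matrix

Suppose the receiver draws a fresh residual from $\nu_V$, which it can do without knowing $W$. The next theorem says that this is a good substitute for the true residual.

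**Theorem 5.** With probability $1-O(e^{-cm})$, a Gaussian matrix has the following property. For every law of $W$,
$$\frac1m\,\mathbb E\big[\mathrm{KL}(\nu_V^D\|\nu_V)+\mathrm{KL}(\nu_V\|\nu_V^D)\big]=O\left(\sqrt{\frac{\ln L}{L}}+m^{-1/4}\right).\tag{8}$$
The implied constant is absolute, and the same bound holds for $\Delta(A)$.

Reference [17] showed that a Gaussian polytope contains a ball of radius of order $\sqrt L$. We need a sharper estimate, together with a matching bound on the distances of the faces.

**Lemma 6.** There is a number $\kappa_0\in[\frac1{10},\sqrt{2L}]$ with
$$ne^{-\kappa_0^2/2}=O(m\sqrt L\ln L)\tag{9}$$
such that, with probability $1-O(e^{-cm})$:

1. $\|a_j\|\le3\sqrt m$ for all $j$.
2. $\max_j|\langle a_j,r\rangle|\ge\kappa_0$ for all unit vectors $r$.
3. Every face with $s$ vertices has $b_G^2\le2L+O\big(\frac ms\ln L\big)$.

*Proof.* Part 1 follows from [14] and $n\le e^m$.

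For part 2, let $L_0$ be a large constant. If $L\le L_0$, take $\kappa_0=1/10$. This works because the smallest singular value of $A$ is at least $\sqrt n/10$ with the required probability.

If $L>L_0$, define $t$ by $n\Pr(|\gamma|\ge t)=40m\ln L$, so that $2\le t\le\sqrt{2L}$. Take a $1/L$-net of the unit sphere with at most $L^{2m}$ points. By the Chernoff bound, a given net point has at least $m$ columns with $|\langle a_j,r\rangle|\ge t$, except with probability $L^{-5m}$. By [14] and a union bound, all submatrices with $m$ columns have norm $O(\sqrt{mL})$. So, when $r$ moves by at most $1/L$, one of these $m$ inner products changes by only $O(L^{-1/2})$. We may therefore take $\kappa_0=t-O(L^{-1/2})$. Now (9) follows from $e^{-t^2/2}=O(t\Pr(|\gamma|\ge t))$.

For part 3, $b_G$ is at most the norm of the centroid of $G$. For a fixed set of $s$ signed columns, the squared norm of the centroid has the law of $\chi_m^2/s$. There are at most $(2en/s)^s\le e^{sL+m}$ such sets, and
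$$\Pr(\chi_m^2\ge x)\le L^{m/2}e^{-(1-1/L)x/2}.$$
Take $x=(2sL+4m+m\ln L)/(1-1/L)$, and sum over the sets and over $s\le m$. ∎

*Proof of Theorem 5.* Suppose $A$ satisfies Lemma 6. By (9), $\kappa_0^2\ge2L-O(\ln L)$. By (3), every $u$ in the fiber of a non-zero $v$ has $\langle u,e_G\rangle\ge\sqrt m\,\kappa_0/b_G$. Therefore,
$$\|u-\sqrt m\,e_G\|^2\le2m\left(1-\frac{\kappa_0^2}{b_G^2}\right)=O\left(\frac{m^2\ln L}{sL}\right).$$
So every fiber, including the one with $s=0$, satisfies
$$s\rho^2=O(m^2\ln L/L).\tag{10}$$

The sum of the two divergences in (8) is the inner product of $D$ with the difference between the means of $\nu_V^D$ and $\nu_V$. By (6), it is at most
$$\|D\|\rho\le\sqrt{2s}\,\rho+2\sqrt{m\zeta}.$$
Taking expectations and using (10) proves (8). Finally, $\nu_V$ does not depend on $W$, so $I(W;Y\mid V)\le\mathbb E\,\mathrm{KL}(\nu_V^D\|\nu_V)$. ∎

For the capacity-achieving input, we can find the order of the loss up to powers of $\ln L$.

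**Theorem 7.** Fix $P>0$ and let $W\sim\mathcal N(0,PI_m)$. For large $m$, with probability at least $0.9$ over the Gaussian matrix,
$$\frac{c}{L\ln^2L}\le\Delta(A,W)=O\left(\frac{\ln L}{L}\right).$$
The constants depend only on $P$.

*Proof.* Suppose $A$ satisfies Lemma 6. Put $\sigma^2=1+P$ and $\tau^2=\sigma^2/P$. We can write $\tau^2W=Y+\tau Z'$, with $Z'$ standard Gaussian and independent of $Y$. Thus,
$$m\Delta(A,W)=I(Y;Y+\tau Z'\mid V).$$
By (5) with $y_0=0$, the difference $d-\langle Y,U\rangle/\sigma^2$ has exponential tails at scale $\sqrt m$. Also,
$$\min(m,\|Y\|^2)\le\langle Y,U\rangle\le\sqrt m\,\|Y\|.$$
Since $\|Y\|$ concentrates at $\sigma\sqrt m$ and $\sigma>1$, we get $\mathbb Ed\ge cm$ and $\Pr(s<cm)=O(e^{-c\sqrt m})$.

*Upper bound.* The Gaussian capacity bound gives $m\Delta(A,W)\le\mathbb E\rho^2/(2\tau^2)$. Use (10) when $s\ge cm$. The remaining event is negligible because $L\le m+3$.

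*Lower bound.* Let $h$ be the differential entropy of $\xi$ given $V=v$, with $h=0$ if $d=0$. Project on $E_G^\perp$ and apply the entropy power inequality. The resulting bound is jointly convex in $(d,h)$, so
$$m\Delta(A,W)\ge\frac{\mathbb Ed}{2}\ln\left(1+\frac{e^{2\mathbb Eh/\mathbb Ed}}{2\pi e\tau^2}\right).$$
Put $\eta=1/(4\sqrt L\ln L)$. It suffices to prove
$$\mathbb Eh\ge(\mathbb Ed)\ln\eta-O(m).\tag{11}$$

By Lemma 3 and $\rho\le2\sqrt m$,
$$\mathbb Eh=\mathbb E\ln\int_{\Omega_G}e^{(\|Y\|^2-\|V+u(\xi')\|^2)/(2\sigma^2)}\,d\xi'\ \ge\ \mathbb E\ln\operatorname{vol}\Omega_G-O(m).$$
If $V=0$ or $d=0$, this volume is at least one. Otherwise, put $r=U/\sqrt m$ and $\kappa=\max_j|\langle a_j,r\rangle|$. Call $j$ inactive if neither of $\pm a_j$ is a vertex of $G$, and put $t_j=\kappa-|\langle a_j,r\rangle|$. Consider
$$\Lambda=\{\delta\in E_G^\perp:\ \|\delta\|\le\sqrt m,\ \ |\langle a_j,\delta\rangle|\le\sqrt m\,t_j\text{ for all inactive }j\}.$$

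For $\delta\in\Lambda$, we have $U+\delta\in K_G$. Hence $\delta\mapsto\sqrt m\,(\xi+\delta)/\|U+\delta\|$ maps $\Lambda$ injectively into $\Omega_G$. By (3) and Lemma 6, $\langle U,e_G\rangle\ge1/30$. So the Jacobian of this map is
$$\left(\frac{\sqrt m}{\|U+\delta\|}\right)^d\frac{\langle U,e_G\rangle^2}{\|U+\delta\|^2}\ge\frac{2^{-d}}{3600\,m}.$$
Let $f(x)=-\ln\Pr(|\gamma|\le x)$. Apply the correlation inequality to $\mathcal N(0,\eta^2I_d)$, whose density is at most $\eta^{-d}$. This gives
$$\ln\operatorname{vol}\Lambda\ge d\ln\eta-\ln2-\sum_{j\text{ inactive}}f\big(t_j/(3\eta)\big).\tag{12}$$

To bound the sum, we also average over $A$. Condition on $Y$ and on the indices, signs and values of the active columns. These determine $r$ and $\kappa$. By (2), the inactive columns are then independent Gaussians conditioned on $|\langle a_j,r\rangle|\le\kappa$. The function $f$ is integrable at zero and is $O(e^{-x^2/2})$ for $x\ge1$. So, when $\kappa\ge\kappa_0$, each term of the sum has conditional mean at most
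$$O(\eta)\,e^{-\kappa^2/2}\int_0^\infty f(x)e^{3\eta\kappa x}dx=O\big(\eta e^{-(1-9\eta^2)\kappa^2/2}\big)=O\big(\eta e^{-\kappa_0^2/2}\big).$$
By (9), this is $O(m/n)$. Thus the sum in (12), restricted to the event of Lemma 6, has mean $O(m)$. By Markov's inequality, with probability at least $0.9$ the matrix satisfies Lemma 6 and the mean of the sum over $Y$ is $O(m)$. This proves (11). ∎

*Remark:* By Theorems 5 and 7, as $m\to\infty$, $\Delta(A)\to0$ in probability if and only if $n/m\to\infty$.

### C. A General Matrix

Let $\omega=0.2784\ldots$ be the solution of $\ln(1/\omega)=1+\omega$. As a number of nats, $\omega$ is less than $0.402$ bit.

**Theorem 8.** Every $m\times n$ matrix of rank $m$ satisfies
$$\Delta(A)\le\omega+O\big(\sqrt{\ln m/m}\big),$$
with an absolute implied constant.

The proof uses a comparison of channels. Its interpolation is based on stochastic localization [18], [19]. A related comparison, for contractions of the input of a Gaussian channel, appears in [20].

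**Lemma 9.** Let $\mu$ be a compactly supported $1$-log-concave law on $\mathbb R^p$. Let $D$ be a random vector with finite second moment, and let $U^*$ have law $\mu^D$ given $D$. Then, for an independent standard Gaussian $Z'$,
$$I(D;U^*)\le I(D;D+Z')\le\omega\big(p+\tfrac12\mathbb E\|D\|^2\big).$$

*Proof.* With independent standard Gaussian noises, put
$$\Theta=tU^*+\sqrt t\,Z'',\qquad \Gamma=qD+\sqrt q\,Z',\qquad F(t,q)=I(D;\Theta,\Gamma).$$
Given $(D,\Theta)$, the law of $U^*$ is proportional to $e^{\langle D+\Theta,u\rangle-t\|u\|^2/2}\mu(du)$. Let $M$ be its mean. The derivative of $M$ in $D$ is the covariance of this law. By [10], $M$ is therefore $(1+t)^{-1}$-Lipschitz in $D$.

The chain rule gives $I(D;\Theta\mid\Gamma)=I(U^*;\Theta\mid\Gamma)-I(U^*;\Theta\mid D)$. Hence, by (4),
$$\partial_tF=\tfrac12\mathbb E\|M-\mathbb E[M\mid\Theta,\Gamma]\|^2\le\frac{\mathbb E\|D-\mathbb E[D\mid\Theta,\Gamma]\|^2}{2(1+t)^2}=\frac{\partial_qF}{(1+t)^2}.$$
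Both derivatives are bounded, so $F$ is Lipschitz. It is thus non-increasing along almost every curve $q=q_0+(1+t)^{-1}$, $q_0>0$, and by continuity along the curve with $q_0=0$. It follows that $I(D;\Theta)\le F(0,1)$ for every $t$. As $t\to\infty$, $\Theta/t\to U^*$, and lower semicontinuity gives the first inequality.

For the second, use $I(D;D+Z')\le\frac p2\ln(1+\mathbb E\|D\|^2/p)$ and the tangent bound $\frac12\ln(1+x)\le\omega(1+x/2)$. ∎

*Proof of Theorem 8.* For $v\neq 0$, the fiber lies on a sphere, so Lemma 9 does not apply to it directly. We compare it with a solid cone, in three steps.

*The comparison law.* For $v\ne0$, let $\mu_v$ have density proportional to $\langle u,e_G\rangle e^{-\|u\|^2/2}$ on $K_G\cap\{\|u\|^2\le m\}$. This law is $1$-log-concave in dimension $d+1$. In the coordinates $u=\alpha\,u(\xi)$, with $0<\alpha\le1$,
$$\langle u,e_G\rangle\,du=m\,\alpha^{d+1}d\alpha\,d\xi.$$
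So $\mu_v^D$ has density $\alpha^{d+1}\varphi(\alpha u(\xi)-D)/N_1$, while $\nu_v^D$ has density $\varphi(u(\xi)-D)/N_0$. Here $N_0$ and $N_1$ are normalizing constants depending on $(v,W)$. Multiplying (7) by $\alpha$ and integrating over $0<\alpha\le1$ gives
$$\mathbb E[(N_1/N_0)\mathbf 1_{V\ne0}]\le\tfrac12.\tag{13}$$
For $v=0$, put $\mu_v=\nu_v$.

*Thickening the fiber.* Let $\alpha$ be independent and uniform on $[1-1/m,1]$. Put $U'=\alpha U$ if $V\ne0$, and $U'=U$ otherwise. Then $I(W;Y\mid V)=I(D;U'\mid V)$. Let $Q$ be the law of $U'$ given $(V,D)$. If $V=0$, then $Q=\mu_V^D$. Otherwise,
$$\ln\frac{dQ}{d\mu_V^D}(U')=\ln m-(d+1)\ln\alpha+\ln\frac{\varphi(Z)}{\varphi(Z-(1-\alpha)U)}+\ln\frac{N_1}{N_0}.$$
The second term is at most $2$, and the third is at most $\|Z\|/\sqrt m+1/(2m)$. With (13), this gives
$$J:=\mathbb E\,\mathrm{KL}(Q\|\mu_V^D)\le\ln m+5.$$
By [11], we can couple $U'$ with a vector $U^*$ of conditional law $\mu_V^D$ so that $\mathbb E\|U'-U^*\|^2\le2J$.

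*Comparing the informations.* This step is in the spirit of [21]. Condition on $V=v$. Let $\bar\mu$ be the law of $U^*$, and put $\imath(D,u)=\ln(d\mu_v^D/d\bar\mu)(u)$. Jensen's inequality gives
$$\imath(D,u')-\imath(D,u)\le\big\langle D-\mathbb E[D\mid U^*=u],\ u'-u\big\rangle.$$
Also, $I(D;U')\le\mathbb E\,\mathrm{KL}(Q\|\bar\mu)=\mathbb E\,\mathrm{KL}(Q\|\mu_v^D)+\mathbb E\,\imath(D,U')$. Averaging over $v$ and using the Cauchy–Schwarz inequality,
$$I(W;Y\mid V)\le I(D;U^*\mid V)+J+\sqrt{2J\,\mathbb E\|D\|^2}.$$
By (6), the last two terms are $O(\sqrt{m\ln m})$. Apply Lemma 9 for each $v$, with $D$ projected on the span of the support of $\mu_v$. Using (6) again,
$$I(D;U^*\mid V)\le\omega\,\mathbb E\big[m-s+1+\tfrac12\|D\|^2\big]\le\omega m+O(\sqrt m).\qquad∎$$

## IV. Compressive Sensing and Channel Capacity

We now return to the scheme of [1]. Fix any power $P>0$, and put $C=\frac12\ln(1+P)$. Let $m\to\infty$ with $1\le k\le m$, $n\le e^m$, and
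$$n/m\to\infty,\qquad \frac km\ln\frac nk\to R_0\in(0,\infty).$$
Then $k=o(m)$, and $R_0$ is the limit of the sparsity pattern rate $\frac nmH_b(k/n)$ of [1].

**Definition 10.** A *modular sparse code* of rate $R$ consists of at least $e^{mR}$ $k$-sparse vectors $X_i$ with $\|AX_i\|^2\le mP$, and a decoder which sees only the solution $\tilde X$ of (1). A rate is *achievable* if, with probability tending to one over the Gaussian matrix, there is such a code with average error probability $o(1)$.

**Theorem 11.** The supremum of the achievable rates is
$$\min\{C,R_0\}.$$
No larger rate is achievable even if the decoder sees $Y$.

Three comments precede the proof.

- Reference [1] assumes a restricted isometry condition and a sufficiently high SNR. Theorem 11 needs neither. The whole pattern rate is available exactly when $P\ge e^{2R_0}-1$.
- If $R_0>1/2$, then $\ell_1$ minimization typically fails to recover a $k$-sparse vector even without noise [3]. Its output nevertheless identifies the message, at all rates below $C$ when $R_0\ge C$.
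- For a receiver that sees $Y$, the random coding argument below is of the kind used in [6]. The new step is the passage from $Y$ to $\tilde X$.

*Proof.* For the converse, condition on a set of $k$ coordinates containing the support of the transmitted vector. This gives
$$I(W;Y)\le\ln\binom nk+\frac k2\ln\left(1+\frac{mP}{k}\right)=m(R_0+o(1)).$$
Also $I(W;Y)\le mC$, and Fano's inequality applies.

For achievability, take $P'<P$ and $C'=\frac12\ln(1+P')$ with $R<\min\{C',R_0\}$. The encoder is constructed as follows:

- Draw $2\lceil e^{mR}\rceil$ independent uniform $k$-subsets $T_i$ of $\{1,\dots,n\}$, and put $X_i=\sqrt{P'/k}\;\mathbf 1_{T_i}$.
- Remove the codewords that violate the power constraint.

The decoder works as follows:

- From $\tilde X$, compute $V$, draw $U^\circ$ from $\nu_V$, and form $Y^\circ=V+U^\circ$.
- Output the index of the codeword $AX_i$ closest to $Y^\circ$.

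First, we analyze nearest codeword decoding of the true output $Y$, before any codeword is removed. Suppose $T_1$ is sent. For $S\subseteq T_1$ with $|S|=(1-\beta)k$, put $Y_S=Y-\sqrt{P'/k}\,A\mathbf 1_S$. Averaged over $A$, this vector has law $\mathcal N(0,(1+\beta P')I)$. Fix a small $\eta>0$. There are $2^k=e^{o(m)}$ sets $S$. So, except with probability $e^{-cm}$,
$$\|Z\|^2\le(1+\eta)m,\qquad \|Y_S\|^2\ge(1-\eta)(1+\beta P')m\quad\text{for all }S.$$

Condition on $Z$ and the columns in $T_1$, and suppose these inequalities hold. A competitor has $T_i\cap T_1=S$ with probability at most $(k/n)^{|S|}$. Its remaining columns contribute an independent vector $g\sim\mathcal N(0,\beta P'I)$, and
$$\Pr(\|Y_S-g\|\le\|Z\|)\le e^{\|Z\|^2/2}\,\mathbb Ee^{-\|Y_S-g\|^2/2}\le e^{\eta m}(1+\beta P')^{-m/2}.$$
By concavity, $\frac12\ln(1+\beta P')\ge\beta C'$. So the union bound over $i$ and $S$ is at most
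$$\max_{0\le\beta\le1}\exp\big(m[R-(1-\beta)R_0-\beta C'+\eta+o(1)]\big)\le e^{-cm}.$$
Each codeword violates the power constraint with probability at most $e^{-cm}$. By Markov's inequality, with probability tending to one, at least half of the codewords remain and their average error probability on $Y$ is some $p\le e^{-cm}$.

Now let $p^\circ$ be the error probability on $Y^\circ$. The triples (message, $V$, $U^\circ$) and (message, $V$, $U$) differ only in the conditional law of the residual. The divergence of the first from the second is $\mathbb E\,\mathrm{KL}(\nu_V\|\nu_V^D)$, which is $o(m)$ by Theorem 5. Data processing, applied to the error event, gives
$$p^\circ\ln(1/p)\le o(m)+\ln2.$$
Hence $p^\circ\to0$. ∎

## V. Conclusions

We bounded the information that a compressive sensing decoder withholds from the module after it. For Gaussian matrices, the worst-case loss vanishes exactly when $n/m\to\infty$. For arbitrary matrices of full row rank, it is asymptotically at most $0.402$ bit per channel use. Two gaps remain. The best universal constant lies between $0.265$ and $0.402$ bit. For Gaussian matrices with fixed $n/m$ and large $m$, the worst-case loss lies between $L^{-1}$ and $L^{-1/2}$, up to powers of $\ln L$.

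We then showed that, with a wide Gaussian matrix, Sparse Channel Coding loses no rate by running the compressive sensing decoder first. Our second module searches the whole codebook, so we claim no saving in complexity. In this regime, any trade-off between rate and complexity must come from restrictions on that second module.

## References

[1] S. Feizi, M. Médard and M. Effros, "Compressive sensing over networks," *Allerton Conference*, 2010.

[2] E. Candès, J. Romberg and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, 2006.

[3] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[4] M. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, 2009.

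[5] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, 2012.

[6] A. Joseph and A. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, 2012.

[7] C. Rush, A. Greig and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, 2017.

[8] J. Lee, D. Sun, Y. Sun and J. Taylor, "Exact post-selection inference, with application to the lasso," *Ann. Statist.*, 2016.

[9] W. Fithian, D. Sun and J. Taylor, "Optimal inference after model selection," arXiv:1410.2597.

[10] H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.

[11] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

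[12] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[13] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, 2014.

[14] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, 2001.

[15] R. J. Tibshirani and J. Taylor, "Degrees of freedom in lasso problems," *Ann. Statist.*, 2012.

[16] P. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021.

[17] E. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, 1989.

[18] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

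[19] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[20] G. Aishwarya and D. Li, "The Kneser–Poulsen phenomena for entropy," preprint, 2024.

[21] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.
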